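# Optimality of Linear Decisions Is Undecidable for Two-Player Teams with a Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether one can recognize the deterministic linear quadratic teams for which linear decisions are optimal. The team is static and has two players, each measuring its own part of the state of nature. They minimize the worst case of one positive definite quadratic cost under one power constraint, and their best linear decision is given by a semidefinite program. We first show that no algorithm can decide whether that decision is optimal among all decisions. We then show that no algorithm can decide whether a given cost level is achievable. Both results hold in fixed dimension. Finally, we show that the optimal cost can be approximated to any prescribed accuracy, and deduce that both questions are exactly as hard as non-halting.

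## 1. Introduction

We study static teams in which the measurements are linear and the cost is convex and quadratic. Linear decisions are optimal for such teams when the state is Gaussian, by Radner's theorem [1]. They are also optimal when nature maximizes the ratio of the cost to the squared norm of the state [2]. Gattami [3] added convex quadratic constraints, with limits on the power of the decisions as the main example. He proved that linear decisions stay optimal in the Gaussian case. For the worst case he found the best linear decision by semidefinite programming, and left its optimality open. An affirmative answer was stated later in [4, Theorem 4], but Example 1 below contradicts it. A related loss of linearity occurs when the players hold different Gaussian priors [5]. On the computational side, team problems on finite sets are NP-hard [6]. Undecidability is known for many problems with dynamics over unbounded time [7], including decentralized supervision [8] and stability of model predictive control [9]. It is also known for robust programs with integer variables and decision-dependent uncertainty [10].

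Our problem has no dynamics, signaling or integer variables, and it is convex in the decision functions. The following example shows that a power constraint alone can make linear decisions suboptimal.

**Example 1.** Player $i=1,2$ measures $x_i\in\mathbb R^2$ and must keep $\|u_i\|\le\|x_i\|$. Let $P_1,P_2$ be the orthogonal projections onto the lines through $(1,0)$ and $(1,1)$, and let
$$
J(x,u)=\|x_1+x_2\|^2+\sum_{i=1}^2\Big(\|u_i-(I+P_i)x_i\|^2+\|(I-P_i)x_i\|^2\Big).
$$
The decision $u=x$ gives $J=\|x_1+x_2\|^2+\|x\|^2\le3\|x\|^2$. For any linear decision $u_i=K_ix_i$ with $\|K_i\|\le1$, add the costs at $x_1=x_2=(1,0)$ and $x_1=x_2=(0,1)$. The sum is
$$
8+\sum_i\big(\|K_i-I-P_i\|_F^2+1\big)\ge12,
$$
and the squared norms of the two states add up to 4. So the best linear ratio is 3.

Now let player $i$ choose the point of its permitted ball that is closest to $(I+P_i)x_i$. This is strictly better than $u_i=x_i$ unless $x_i$ is zero or an eigenvector of $P_i$. The ratio 3 would thus require $x_1=x_2$ to be a common eigenvector of $P_1$ and $P_2$, and there is none. The new decision is continuous and homogeneous, so its worst-case ratio is less than 3.

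It is then natural to look for a test that takes the matrices of a team and reports whether the semidefinite program has found the true optimum. We prove that no such test exists (Theorem 1), and that achievability of a given cost is undecidable too (Theorem 2). The setting is minimal in the following sense. Linear decisions are always optimal if the constraint is dropped [2], if cost and power are replaced by their Gaussian averages [3], or if there is only one player (Proposition 2).

## 2. Notation

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm, or the induced matrix norm |
| $\Vert\cdot\Vert_F$ | Frobenius norm |
| $\Vert Z\Vert_2$ | $(\mathbf E Z^2)^{1/2}$, for a real random variable $Z$ |
| $a_+,\ a_-$ | $\max(a,0)$ and $\max(-a,0)$ |
| $\succeq,\ \succ$ | Semidefinite and definite matrix inequalities |
| $\mathcal C$ | The functions $\mu(x)=(\mu_1(x_1),\dots,\mu_N(x_N))$, where $x=(x_1,\dots,x_N)\in\mathbb R^n$ |

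## 3. Minimax Team Theory with a Power Constraint

### 3.1 The Deterministic Problem

Let $J(x,u)=\|u-Lx\|^2+x^TQx$ with $Q\succ0$, and consider
$$
\begin{aligned}
\gamma^\star=\inf_{\mu\in\mathcal C}\ \sup_{x\ne0}\quad&\frac{J(x,\mu(x))}{\|x\|^2}\\
\text{subject to}\quad&\sum_{i=1}^N\|\mu_i(x_i)\|^2\le\|x\|^2\quad\text{for all }x.
\end{aligned}\tag{1}
$$
A decision satisfying the constraint is called *admissible*. Let $\gamma_{\rm lin}$ be the value of (1) over linear admissible decisions. We say that linear decisions are optimal if $\gamma^\star=\gamma_{\rm lin}$.

Setting all but one of the $x_i$ to zero shows that admissibility is equivalent to $\|\mu_i(x_i)\|\le\|x_i\|$ for all $i$ and $x_i$. Thus (1) is an instance both of the common power constraint and of the individual power constraints of [3].

### 3.2 Relation with Stochastic Teams

We will use the following standard consequence of convexity and compactness.

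**Proposition 1.** *The infimum in (1) is attained. Moreover, $\gamma^\star\le\gamma$ if and only if every random state $x$ with finitely many values satisfies*
$$
\min_{\mu\ \rm admissible}\mathbf E\{J(x,\mu(x))-\gamma\|x\|^2\}\le0. \tag{2}
$$

*Proof.* The admissible decisions form a product of closed balls, which is compact under pointwise convergence. The objective in (1) is lower semicontinuous, so it has a minimizer. This also gives the necessity of (2).

Suppose that (2) holds, and fix a finite set of states. Apply Proposition 3 in the Appendix to the probability distributions on this set. It gives an admissible $\mu$ with $J(x,\mu(x))\le\gamma\|x\|^2$ on the whole set. By compactness, one $\mu$ works for all states. ∎

The next observation explains why we need two players. Linearity under two quadratic conditions is a familiar phenomenon in optimal recovery [11].

**Proposition 2.** *If $N=1$, then $\gamma^\star=\gamma_{\rm lin}$.*

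*Proof.* Put $M_0(K)=(K-L)^T(K-L)+Q-\gamma^\star I$ and $M_1(K)=K^TK-I$. Suppose that no $K$ makes both matrices negative semidefinite. Then the coercive function $\max_j\lambda_{\max}(M_j(K))$ has a positive minimum. Proposition 3 gives $X_0,X_1\succeq0$ with $\sum_j\mathbf{Tr}\,X_jM_j(K)>0$ for all $K$.

Two positive semidefinite matrices are simultaneously diagonalizable by congruence. So $X_j=\sum_kc_{jk}v_kv_k^T$ with $c_{jk}\ge0$, for one basis $(v_k)$. Take an optimal $\mu$ and define $Kv_k=\mu(v_k)$. Then $v_k^TM_j(K)v_k\le0$ for all $j,k$, a contradiction. ∎

## 4. Teams That Encode a Word Problem

An instance of Post's correspondence problem consists of five pairs $(g_l,h_l)$ of words in the digits 1 and 2. A *solution* is a nonempty index word $w=l_1\cdots l_k$ with $g_{l_1}\cdots g_{l_k}=h_{l_1}\cdots h_{l_k}$. Existence of a solution is undecidable (Proposition 4).

We build two teams from each instance. In both, the players can improve on a reference linear decision against any distribution of the state, unless that distribution satisfies certain linear equations for conditional means. These equations make nature follow all index words.

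### 4.1 The Matrices

The following encoding goes back to Paterson [12], and the squaring that turns equality into a sign condition is standard for probabilistic automata [13].

Let $a_w$ and $b_w$ be the numbers whose ternary expansions are the two concatenations indexed by $w$. Let $o_w=1$ for the empty word $\emptyset$, and $o_w=0$ otherwise. Put
$$
V_w=(1,\ a_w,\ b_w,\ a_w^2,\ a_wb_w,\ b_w^2,\ o_w).
$$
Appending an index $l$ acts affinely on $a_w$ and $b_w$. Hence $V_{wl}=A_lV_w$ for computable integer matrices $A_1,\dots,A_5$.

Let $\theta\in(0,1]$ be a rational absolute constant, to be fixed in Lemma 4. Choose a positive integer $\kappa$ with $\|A_l\|\le\theta\kappa$ for all $l$. Write vectors of $\mathbb R^8$ as $\xi=(\tau,v)$ with $v\in\mathbb R^7$, and define
$$
\xi_w=\big(1,\tfrac12\kappa^{-|w|}V_w\big),\qquad
T_l\xi=(\tau,A_lv/\kappa)\ \ (1\le l\le5),\qquad T_6\xi=\tau\,\xi_\emptyset .
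$$
Then $T_l\xi_w=\xi_{wl}$ for $l\le5$, while $T_6$ restarts from the empty word. Every $T_l$ preserves $\tau$ and has norm at most $\sqrt2$. The $v$-part of every $\xi_w$ has norm at most 1.

We regard $\tau$ as a linear functional on $\mathbb R^8$, and also set
$$
\zeta=v_1,\qquad\omega=v_4-2v_5+v_6+v_7,\qquad\eta=(\omega-\zeta)/3,\qquad\phi=\zeta^2-2\omega^2 .
$$
At $\xi_w$ we have $\zeta>0$ and $\omega/\zeta=(a_w-b_w)^2+o_w$. Since $\|\eta\|<1$, it follows that
$$
\begin{aligned}
&\eta(\xi_w)<0\ \text{ and }\ \phi(\xi_w)>0&&\text{if $w$ is a solution},\\
&0\le\eta(\xi_w)\le1\ \text{ and }\ 0\le\zeta(\xi_w)\le\omega(\xi_w)&&\text{otherwise}.
\end{aligned}\tag{3}
$$

### 4.2 The Two Teams

The state is $x=(y,z)$. Player 1 measures $y=(y_0,\dots,y_6)$ and player 2 measures $z=(z_0,\dots,z_7)$, where all blocks lie in $\mathbb R^8$. Put
$$
\bar y=\sum_{l=1}^6T_ly_l,\qquad\bar z=z_0+z_7,\qquad t_1=\sum_{l=0}^6\tau(y_l),\qquad t_2=\sum_{l=0}^7\tau(z_l).
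$$
Introduce the following linear functions of $x$:
$$
\begin{aligned}
\alpha_0&=2\bar z-y_0-\bar y,&\qquad\alpha_l&=2z_l-\tfrac16y_0-y_l\quad(1\le l\le6),\\
\beta_0&=2y_0-\bar z-\sum_{l=1}^6z_l,&\beta_1&=2\bar y-\bar z-\sum_{l=1}^6T_lz_l.
\end{aligned}\tag{4}
$$
The two teams differ in a scalar linear function $\alpha_7$ and a quadratic form $q$:
$$
\begin{aligned}
&\text{Team A:}&&\alpha_7=2\tau(z_7)-\eta(y_0+\bar y),&&q=0;\\
&\text{Team B:}&&\alpha_7=0,&&q=\varepsilon\,\phi(z_7).
\end{aligned}
$$
Here $\varepsilon>0$ is a rational absolute constant, to be fixed in Theorem 2.

Write $\alpha=(\alpha_0,\dots,\alpha_7)$ and $\beta=(\beta_0,\beta_1)$. Let $\Lambda$ multiply the blocks $y_l$ and $z_l$ by $l+1$. The players track
$$
L_1x=(\Lambda y,\alpha)\in\mathbb R^{113},\qquad L_2x=(\Lambda z,\beta)\in\mathbb R^{80}.
$$
With $Lx=(L_1x,L_2x)$, define
$$
F(x,u)=\|u\|^2-2u^TLx+2x^T\Lambda x-\|x\|^2-(t_1-t_2)^2+q,
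$$
and let $J=F+\gamma_0\|x\|^2$. We choose the integer $\gamma_0$ large enough that $J=\|u-Lx\|^2+x^TQx$ with $Q\succ0$. All data are rational and computable from the instance.

The reference linear decision $u_1=(y,0)$, $u_2=(z,0)$ is admissible, and it gives
$$
F=q-(t_1-t_2)^2. \tag{5}
$$

### 4.3 The Best Response to a Random State

Let $x$ be a bounded discrete random state. Define $r_1,e_1\ge0$ by
$$
r_1^2=\|y\|^2-\max_l\|y_l\|^2,\qquad e_1=\min\big\{\|\mathbf E\{\alpha\mid y\}\|,\ \|y\|\big\},
$$
and define $r_2,e_2$ in the same way from $z$ and $\beta$. Thus $r_i$ is the distance from the measurement of player $i$ to the vectors with at most one nonzero block. The *defect* $\Delta\ge0$ of $x$ is given by
$$
\Delta^2=\mathbf E\{(t_1-t_2)^2+r_1^2+r_2^2+e_1^2+e_2^2\}.
$$

**Lemma 1.** *The minimum of $\mathbf EF(x,\mu(x))$ over admissible $\mu$ is at most $\mathbf Eq-\Delta^2/68$. If $\Delta=0$, it equals $\mathbf Eq$.*

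*Proof.* The minimization separates over the players and their measurements. Given $y$, player 1 minimizes $\|u_1\|^2-2u_1^T(\Lambda y,m)$ over $\|u_1\|\le\|y\|$, where $m=\mathbf E\{\alpha\mid y\}$. Since $\|\Lambda y\|\ge\|y\|$, the minimum is on the boundary. Therefore
$$
\min_\mu\mathbf EF=\mathbf E\{q-(t_1-t_2)^2-G_1-G_2\},
$$
where
$$
G_1=2\Big(\|y\|\sqrt{\|\Lambda y\|^2+\|m\|^2}-y^T\Lambda y\Big)
$$
and $G_2$ is analogous. If $r_i=e_i=0$, then $G_i=0$. This proves the second claim.

For the first claim, Lagrange's identity gives
$$
\|y\|^2\|\Lambda y\|^2-(y^T\Lambda y)^2=\sum_{j<l}(l-j)^2\|y_j\|^2\|y_l\|^2\ge\tfrac18\|y\|^2r_1^2 .
$$
Replace $\|m\|$ by $e_1$ in $G_1$ and rationalize the difference. For $y\ne0$ this yields
$$
G_1\ge\frac{2\|y\|^2(r_1^2/8+e_1^2)}{(\sqrt{65}+8)\|y\|^2}\ge\frac{r_1^2+e_1^2}{68}.
$$
The resulting bound is trivial for $y=0$, and the same computation applies to $G_2$. ∎

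We now obtain lower bounds from states of defect zero.

**Lemma 2.** *If the instance has no solution, then $\gamma^\star\ge\gamma_0$ for Team A. If it has a solution, then $\gamma^\star>\gamma_0$ for Team B.*

*Proof.* Draw an index word $w$ with probability $6^{-|w|-1}$, and put $\xi=\xi_w$. Draw $l$ independently and uniformly from $\{1,\dots,6\}$, and put $\xi'=T_l\xi$. Then $\xi'$ has the same law as $\xi$.

Next choose one row of the following table, uniformly and independently. The first two entries specify the state, and all other blocks are zero. In rows 3 and 4, the vector $\xi'$ is placed in $z_7$ with a probability $p(\xi')$ specified below, and in $z_0$ otherwise. The remaining entries are computed from (4).

| Row | $y$ | $z$ | $\alpha_0$ | $\alpha_j,\ 1\le j\le6$ | $\beta_0$ | $\beta_1$ |
|---|---|---|---|---|---|---|
| 1 | $y_0=\xi$ | $z_l=\xi$ | $-\xi$ | $(2\delta_{jl}-\frac16)\xi$ | $\xi$ | $-\xi'$ |
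| 2 | $y_l=\xi$ | $z_l=\xi$ | $-\xi'$ | $\delta_{jl}\xi$ | $-\xi$ | $\xi'$ |
| 3 | $y_l=\xi$ | $\bar z=\xi'$ | $\xi'$ | $-\delta_{jl}\xi$ | $-\xi'$ | $\xi'$ |
| 4 | $y_0=\xi'$ | $\bar z=\xi'$ | $\xi'$ | $-\frac16\xi'$ | $\xi'$ | $-\xi'$ |

We have $t_1=t_2=1$ and $r_1=r_2=0$. Rows 1 and 2 have the same $z$ and opposite $\beta$, and so do rows 3 and 4. Hence $\mathbf E\{\beta\mid z\}=0$.

Rows 2 and 3 have the same $y$ and opposite $\alpha_0,\dots,\alpha_6$. In row 1, averaging over $l$ gives $\alpha_0=-y_0$ and $\alpha_j=y_0/6$. Row 4 gives the opposite values, and $y_0$ has the same law in both rows. Hence $\mathbf E\{\alpha_j\mid y\}=0$ for $0\le j\le6$.

For Team A without a solution, take $p=\eta$, which is a probability by (3). Then $\tau(z_7)-\eta(\bar z)$ has conditional mean zero given $w$, $l$ and the row. Since
$$
\alpha_7=\eta(\alpha_0)+2\big(\tau(z_7)-\eta(\bar z)\big),
$$
we get $\mathbf E\{\alpha_7\mid y\}=0$. So $\Delta=0$, and Lemma 1 gives $\mathbf EF\ge0$ for every admissible decision.

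For Team B with a solution, let $p$ be the indicator of $\{\phi>0\}$. Again $\Delta=0$. By Lemma 1 and (3), every admissible decision has $\mathbf EF\ge\mathbf Eq>0$. ∎

### 4.4 Estimates for Arbitrary Random States

From now on $x$ is any random state with finitely many values. The letter $C$ denotes absolute constants. They do not depend on the instance, on $\theta$ or $\varepsilon$, or on the law of $x$.

Let $H$ be the closed convex hull of the $v$-parts of the $\xi_w$, and let
$$
\mathcal O=\{(\tau,\tau c):\tau\ge0,\ c\in H\},\qquad d(\xi)=\operatorname{dist}(\xi,\mathcal O).
$$
The set $\mathcal O$ is a closed convex cone, and $T_l\mathcal O\subseteq\mathcal O$. Its points satisfy $\|\xi\|\le\sqrt2\,\tau(\xi)$. Comparison with a nearest point therefore gives
$$
\|\xi\|\le3d(\xi)+2|\tau(\xi)|\qquad\text{for all }\xi\in\mathbb R^8. \tag{6}
$$

Call $\psi:\mathbb R^8\to[0,\infty)$ a *gauge* if it is convex, positively homogeneous and 1-Lipschitz. For example, $d$ is a gauge. Let $s_i$ be the sign of $t_i$, with $s_i=1$ when $t_i=0$. For an $\mathbb R^8$-valued linear function $X$ of the measurement of player $i$, put
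$$
[X]_\psi=\|\psi(s_iX)\|_2 .
$$

Each expression in (4) has the form $2Y-S$. Here $S$ is a sum of terms, each depending on a different block of one player's measurement, and $Y$ is known to the other player. We write $Y\to X$ when $X$ is a sum of some of the terms of $S$. The arrows that we need are
$$
\begin{aligned}
\alpha_0:&\quad\bar z\to y_0,\quad\bar z\to\bar y;&\qquad\alpha_l:&\quad z_l\to\tfrac16y_0,\quad z_l\to y_l;\\
\beta_0:&\quad y_0\to\bar z,\quad y_0\to z_j;&\beta_1:&\quad\bar y\to\bar z,\quad\bar y\to T_lz_l,
\end{aligned}
$$
where $1\le l\le6$ and $0\le j\le7$.

**Lemma 3.** *If $Y\to X$ and $\psi$ is a gauge, then*
$$
[X]_\psi\le2[Y]_\psi+C([Y]_d+\Delta).
$$

*Proof.* Suppose that the arrow comes from $\alpha_j=2Y-S$. The proof for $\beta_j$ is the same with the players exchanged. Both $S$ and $s_1$ are functions of $y$, so Jensen's inequality gives
$$
\psi(s_1S)\le2\,\mathbf E\{\psi(s_1Y)\mid y\}+\|\mathbf E\{\alpha\mid y\}\|.
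$$
Since also $\psi(s_1S)\le C\|y\|$, the last term can be replaced by $Ce_1$.

If $y$ has only one nonzero block, then $X$ equals $S$ or $0$. In general, deleting all but a largest block changes $X$ and $S$ by at most $Cr_1$. Thus $\psi(s_1X)\le\psi(s_1S)+Cr_1$, and
$$
\psi(s_1X)\le2\,\mathbf E\{\psi(s_1Y)\mid y\}+C(e_1+r_1). \tag{7}
$$

It remains to replace $s_1$ by $s_2$ on the right. We have $|\tau(Y)|\le|t_2|+Cr_2$. When $s_1\ne s_2$, we also have $|t_2|\le|t_1-t_2|$. On that event use $\psi(s_1Y)\le\|Y\|$, and apply (6) to $s_2Y$. In all cases,
$$
\psi(s_1Y)\le\psi(s_2Y)+3d(s_2Y)+2|t_1-t_2|+Cr_2 .
$$
Insert this in (7) and take $L^2$ norms, using that conditional expectation is a contraction. ∎

**Lemma 4.** *The absolute constant $\theta$ can be chosen so that $[X]_d\le C\Delta$ whenever $X$ is $\bar y$, $\bar z$, or a block of $y$ or $z$.*

*Proof.* Apply Lemma 3 with $\psi=d$ along $\bar y\to\bar z\to y_0\to z_j$ and $z_l\to y_l$. For each $X$ in the statement, we obtain
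$$
[X]_d\le C([\bar y]_d+\Delta). \tag{8}
$$

We claim that
$$
d(T_l\xi)\le2\theta\,d(\xi)+4\,\tau(\xi)_-\qquad(1\le l\le6). \tag{9}
$$
Let $\xi=(\tau,v)$ with $\tau\ge0$, and let $(\tau_0,\tau_0c)$, with $c\in H$, be its nearest point in $\mathcal O$. Since $\|c\|\le1$, we have $\|v-\tau c\|\le2d(\xi)$. The point $T_l(\tau,\tau c)$ lies in $\mathcal O$, and its distance from $T_l\xi$ is at most $\theta\|v-\tau c\|$. This proves (9) for $\tau\ge0$. For $\tau<0$, compare $\xi$ with $(0,v)$.

Next, $(s_1\tau(y_l))_-\le Cr_1$. Indeed, if $y_l$ is a largest block, then $s_1\tau(y_l)\ge|t_1|-Cr_1$, and otherwise $|\tau(y_l)|\le r_1$. Subadditivity of $d$, followed by (9) and (8), now gives
$$
[\bar y]_d\le2\theta\sum_{l=1}^6[y_l]_d+C\Delta\le C_0\theta\,[\bar y]_d+C\Delta,
$$
where $C_0$ is absolute. Fix a rational $\theta\in(0,1]$ with $C_0\theta\le1/2$. Then $[\bar y]_d\le C\Delta$, and (8) completes the proof. ∎

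## 5. Undecidability of Optimality and Feasibility

**Theorem 1.** *No algorithm decides, given rational $L$ and $Q\succ0$, whether linear decisions are optimal in (1). This holds for two players with measurement dimensions 56 and 64 and decision dimensions 113 and 80.*

*Proof.* Consider Team A. By (5), we have $\gamma^\star\le\gamma_{\rm lin}\le\gamma_0$. If the instance has no solution, Lemma 2 shows that the three numbers are equal. Suppose that it has a solution $w=l_1\cdots l_k$. We will prove that $\gamma^\star<\gamma_0$.

Let $C'$ denote constants that may depend on the instance, on $w$ and on the functionals below, but not on the law of $x$. For a linear functional $\lambda$ on $\mathbb R^8$ and a linear function $X$ of the measurement of player $i$, write
$$
\lambda(X)\gtrsim0\qquad\text{if}\qquad\|(s_i\lambda(X))_-\|_2\le C'\Delta
$$
for all random states with finitely many values. The function $\xi\mapsto\lambda(\xi)_-$ is a multiple of a gauge. By Lemmas 3 and 4, if $Y\to X$ and $\lambda(Y)\gtrsim0$, then $\lambda(X)\gtrsim0$. Using the arrows from $\beta_1,\alpha_l,\beta_0,\alpha_0$ in turn, we get, for $1\le l\le6$,
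$$
\begin{aligned}
\lambda(\bar y)\gtrsim0\ &\Rightarrow\ \lambda(T_lz_l)\gtrsim0\ \Rightarrow\ \lambda(T_ly_0)\gtrsim0\\
&\Rightarrow\ \lambda(T_l\bar z)\gtrsim0\ \Rightarrow\ \lambda(T_l\bar y)\gtrsim0.
\end{aligned}\tag{10}
$$

The component $\alpha_7$ starts this chain. The derivation of (7), applied to $\alpha_7$ and the scalar function $a\mapsto a_-$, gives
$$
(s_1\eta(\bar y))_-\le2\,\mathbf E\{(s_1\tau(z_7))_-\mid y\}+C(e_1+r_1).
$$
If $z_7$ is a largest block of $z$, then $s_1\tau(z_7)\ge|t_1|-|t_1-t_2|-Cr_2$. Otherwise $|\tau(z_7)|\le r_2$. In both cases $(s_1\tau(z_7))_-\le|t_1-t_2|+Cr_2$. Hence $\eta(\bar y)\gtrsim0$.

Now apply (10) successively with $l=l_k,\dots,l_1,6$. The functional that results is
$$
\eta\circ T_{l_k}\circ\cdots\circ T_{l_1}\circ T_6=\eta(\xi_w)\,\tau,
$$
and $\eta(\xi_w)<0$ by (3). Thus $-\tau(\bar y)\gtrsim0$. Since $\tau\circ T_l=\tau$, the first two implications in (10) also give $-\tau(y_0)\gtrsim0$. But $t_1=\tau(y_0)+\tau(\bar y)$, so
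$$
|t_1|\le(s_1\tau(y_0))_++(s_1\tau(\bar y))_+ .
$$
It follows that $\|t_1\|_2\le C'\Delta$, and then that $\|t_2\|_2\le C'\Delta$.

By (6), each block $X$ measured by player $i$ satisfies $\|X\|\le3d(s_iX)+2|t_i|+Cr_i$. Lemma 4 therefore gives $\mathbf E\|x\|^2\le C'\Delta^2$. By Lemma 1 there is a number $c>0$, independent of the law of $x$, such that
$$
\min_\mu\mathbf EF\le-c\,\mathbf E\|x\|^2.
$$
Proposition 1 yields $\gamma^\star\le\gamma_0-c$, as claimed.

We have shown that the instance has no solution if and only if
$$
\gamma_{\rm lin}=\gamma_0\quad\text{and}\quad\gamma^\star=\gamma_{\rm lin}. \tag{11}
$$
The first equality is a first-order statement about finitely many real variables, so it is decidable by Proposition 5. An algorithm for the second would then decide Post's problem, contradicting Proposition 4. ∎

In Team A the level $\gamma_0$ is always achievable, so the question of achievability needs a separate argument. For linear decisions that question reduces to linear matrix inequalities [3].

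**Theorem 2.** *No algorithm decides, given rational $L$, $Q\succ0$ and $\gamma$, whether some $\mu\in\mathcal C$ satisfies*
$$
J(x,\mu(x))\le\gamma\|x\|^2\quad\text{and}\quad\|\mu(x)\|^2\le\|x\|^2\qquad\text{for all }x.
$$
*This holds for two players, in the dimensions of Theorem 1.*

*Proof.* By Proposition 1, the question is whether $\gamma^\star\le\gamma$. Consider Team B with $\gamma=\gamma_0$. If the instance has a solution, then $\gamma^\star>\gamma_0$ by Lemma 2.

Suppose that it has none. By (3), $0\le\zeta\le\omega$ on $\mathcal O$. Since $\|\zeta\|=1$ and $\|\omega\|=\sqrt7$, we have $|\zeta|\le|\omega|+(1+\sqrt7)d$ on all of $\mathbb R^8$. Hence $\phi\le27d^2$. The form $\phi$ is even, so Lemma 4 gives
$$
\mathbf Eq=\varepsilon\,\mathbf E\phi(s_2z_7)\le27\varepsilon\,[z_7]_d^2\le C_1\varepsilon\Delta^2,
$$
with $C_1$ absolute. Fix a positive rational $\varepsilon$ with $C_1\varepsilon\le1/68$. Lemma 1 then gives $\min_\mu\mathbf EF\le0$ for every random state with finitely many values, and Proposition 1 gives $\gamma^\star\le\gamma_0$.

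Thus $\gamma_0$ is achievable exactly when the instance has no solution. ∎

**Remark.** By Theorem 2 and Proposition 5, no algorithm can convert every rational instance of (1) into a rational semidefinite program with the same value, however large the program is allowed to be.

## 6. Computation of the Optimal Cost

Although $\gamma^\star$ cannot be compared exactly with a given number, it can be approximated. For an integer $k\ge2$, let $\gamma_k$ be the least $\gamma$ for which an admissible decision satisfies
$$
J(x,\mu(x))\le\gamma\|x\|^2\qquad\text{for all }x\in\mathbb Z^n\cap[-k,k]^n.
$$
This is a finite convex program, whose variables are $\gamma$ and the values of the $\mu_i$ at the grid points. Let $M$ be the norm of the symmetric matrix of $J$, regarded as a quadratic form in $(x,u)$.

**Theorem 3.** *For any number of players,*
$$
\gamma_k\le\gamma^\star\le\gamma_k+\frac{6M\sqrt n}{\ln k}.
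$$
*The upper bound is met by an admissible decision that is Borel measurable and positively homogeneous.*

*Proof.* The lower bound is immediate. Let $\nu$ solve the finite program, and extend it by zero. Write $\operatorname{int}(\cdot)$ for coordinatewise rounding toward zero, and put
$$
u_i^\sigma(x_i)=\sigma^{-1}\nu_i(\operatorname{int}(\sigma x_i)),\qquad
\mu_i(x_i)=\frac1{\ln k}\int_{1/\|x_i\|}^{k/\|x_i\|}u_i^\sigma(x_i)\,\frac{d\sigma}\sigma,
$$
with $\mu_i(0)=0$. Since $\|u_i^\sigma(x_i)\|\le\|x_i\|$, the decision $\mu$ is admissible. It is Borel measurable, and a change of variables shows that it is positively homogeneous. It therefore suffices to bound its cost for $\|x\|=1$.

On the product of the unit balls, $J$ is $3M$-Lipschitz. For $1\le\sigma\le k$, the point $\operatorname{int}(\sigma x)$ belongs to the grid, has norm at most $\sigma$, and is within $\sqrt n$ of $\sigma x$. Hence
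$$
J(x,u^\sigma(x))\le\gamma_k+3M\sqrt n/\sigma.
$$
By convexity, the average $\bar u=(\ln k)^{-1}\int_1^ku^\sigma(x)\,d\sigma/\sigma$ satisfies
$$
J(x,\bar u)\le\gamma_k+3M\sqrt n/\ln k .
$$
For $x_i\ne0$, the intervals defining $\mu_i(x_i)$ and $\bar u_i$ differ by a set of $d\sigma/\sigma$-measure at most $2\ln(1/\|x_i\|)$. So
$$
\|\mu_i(x_i)-\bar u_i\|\le\frac{2\|x_i\|\ln(1/\|x_i\|)}{\ln k}\le\frac1{\ln k}.
$$
For $x_i=0$ both vectors vanish. Thus $\|\mu(x)-\bar u\|\le\sqrt n/\ln k$, and the Lipschitz bound completes the proof. ∎

In particular, $\gamma^\star$ is unchanged if decisions are required to be measurable.

**Corollary 1.** *For rational instances of (1), the properties $\gamma^\star=\gamma_{\rm lin}$ and $\gamma^\star\le\gamma$ are both $\Pi^0_1$-complete, that is, many-one equivalent to non-halting.*

*Proof.* By Proposition 5 and Theorem 3, both $\gamma_{\rm lin}$ and $\gamma^\star$ can be computed to any accuracy. So failure of either property, being a strict inequality, can be confirmed in finite time.

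Hardness of the second property follows from Proposition 4 and the proof of Theorem 2. For the first, map an instance to its Team A if that team has $\gamma_{\rm lin}=\gamma_0$, and to Example 1 otherwise. By (11), linear decisions are optimal for the resulting team exactly when the instance has no solution. ∎

## 7. Conclusions

Adding one power constraint to a two-player minimax team makes it undecidable whether linear decisions are optimal, and whether a given cost can be achieved. The optimal cost remains computable to any accuracy. Consequently, when nonlinear decisions do have an advantage, that advantage has no positive lower bound computable from the data as a rational number.

We have not tried to minimize the dimensions. Nonlinear decisions already help with two-dimensional measurements, and the smallest dimensions with undecidability are not determined here. The complexity of approximating the value is also left open.

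## Appendix

### Games

**Proposition 3** ([14]). *Let $U$ and $W$ be nonempty convex subsets of finite-dimensional spaces, with $W$ compact. If $f:U\times W\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then*
$$
\inf_{u\in U}\max_{w\in W}f(u,w)=\max_{w\in W}\inf_{u\in U}f(u,w).
$$

### Decision problems

**Proposition 4** ([15]). *The halting problem is many-one reducible to the existence of a solution of Post's correspondence problem with five pairs of words.*

Coding the letters by blocks of equal length reduces the alphabet to two letters and leaves the solutions unchanged.

**Proposition 5** ([16]). *There is an algorithm that decides every first-order sentence over the real numbers built from polynomial equations and inequalities with rational coefficients.*
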